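# A Short Convergence Proof for the Gradient Method with Momentum in Back-Propagation Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Wu, Zhang, Li, Li and Liu for back-propagation with adaptive momentum. Convergence of the error and of its gradient is obtained under the original hypotheses, with a bound on the learning rate that no longer depends on the momentum. The original assertion that the weights converge is false as printed. We give a counterexample, and prove the assertion under a condition that is both necessary and sufficient.

*Mathematics subject classification:* 68Q32, 68T05.

*Key words:* Back-propagation (BP) neural networks, Adaptive momentum, Relative gradient error, Convergence.

## 1. Introduction

Momentum has long been used in the back-propagation (BP) training of neural networks [9]. Zhang, Wu and Zheng [11] analyze BP with an adaptive momentum coefficient (BPM) for networks without a hidden layer. Wu, Zhang, Li, Li and Liu [10, Theorem 2.1] extend the analysis to one hidden layer, assuming that the output weights stay bounded. They expand the error layer by layer and estimate the resulting terms separately. This takes four lemmas and twelve auxiliary constants, and a fifth lemma is quoted for the convergence of the weights. We know of no other published proof of their theorem.

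The closest general results concern gradient methods whose error is at most a fixed fraction of the gradient; see Polyak [8, Section 4.2.3] and Bertsekas [3, Section 1.2]. Descent inequalities for such methods are given by Ajalloeian and Stich [1, Lemma 2] and by Berahas, Cao and Scheinberg [2, Lemma 3.9]. Khanh, Mordukhovich and Tran [5, Corollary 3.5] also obtain convergence to an isolated cluster point, through an abstract line search theorem and quoted results going back to Ostrowski [7, Theorem 28.1]. These gradient method results assume a uniform quadratic upper estimate for the objective on the whole space. The error of a network need not satisfy one (Remark 4.1), so they do not apply as stated.

Our proof rests on two observations. First, the adaptive momentum term is a relative gradient error, so its direction and the history of the iteration can be ignored. Second, the bound on the output weights defines a convex set on which the Hessian of the error is bounded. One Taylor expansion in all the weights then replaces the layerwise estimates. The proof has one auxiliary constant and uses only elementary calculus and compactness. The completed square in (4.2) is the standard device behind the inequalities in [1, 2], and the last step is the classical argument of Ostrowski type (cf. [5, Lemma 3.3]). Neither is new, and both are written out in full.

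One assertion of [10, Theorem 2.1] cannot be proved as printed. Under all its hypotheses, the hidden weights may tend to infinity, and the error function may have no local minimum. We show that escape to infinity is the only alternative to convergence to a stationary point. For gradient flows of networks, related divergence phenomena and a similar alternative appear in [4, 6].

Section 2 describes the method and states the theorem. Section 3 gives the counterexample. The proof of the theorem, which is independent of Section 3, is in Section 4.

## 2. The Momentum Method and Its Convergence

The network has $l$ inputs, $n$ hidden neurons, one output, and an activation function $g:\mathbb R\to\mathbb R$. Its output weights form a vector $w\in\mathbb R^n$, and its hidden weights form a matrix $V$ with rows $v_1,\dots,v_n\in\mathbb R^l$. We regard $x=(w,V)$ as one vector, and $\|\cdot\|$ is the Euclidean norm of all the entries. For training examples $(\xi^j,O^j)\in\mathbb R^l\times\mathbb R$, $j=1,\dots,J$, the error is

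$$
E(x)=\sum_{j=1}^J g_j(u_j(x)),\qquad u_j(x)=\sum_{i=1}^n w_i\,g(v_i\cdot\xi^j),\qquad g_j(t)=\tfrac12\big(O^j-g(t)\big)^2. \tag{2.1}
$$

Fix a learning rate $\eta>0$ and a momentum factor $\tau=s\eta$, where $0<s<1$. Write $\Delta w^k=w^k-w^{k-1}$ and $\Delta v_i^k=v_i^k-v_i^{k-1}$. From arbitrary $x^0$ and $x^1$, BPM generates $x^k=(w^k,V^k)$ by

$$
\Delta w^{k+1}=-\eta E_w(x^k)+\tau_k\Delta w^k,\qquad
\Delta v_i^{k+1}=-\eta E_{v_i}(x^k)+\gamma_{k,i}\Delta v_i^k \tag{2.2}
$$

for $k\ge1$ and $i=1,\dots,n$. Here $E_w$ and $E_{v_i}$ are the partial gradients, and

$$
\tau_k=\frac{\tau\|E_w(x^k)\|}{\|\Delta w^k\|},\qquad
\gamma_{k,i}=\frac{\tau\|E_{v_i}(x^k)\|}{\|\Delta v_i^k\|}. \tag{2.3}
$$

A coefficient is set to zero when its denominator vanishes.

The hypotheses are those of [10]:

**(A1)** The functions $g$, $g'$ and $g''$ are bounded on $\mathbb R$.

**(A2)** There is a constant $M$ with $\|w^k\|\le M$ for all $k\ge1$.

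**(A3)** The set $\Omega=\{x:\nabla E(x)=0\}$ is finite.

**Theorem 2.1.** *Let (A1) hold and let $M>0$. There is a constant $L>0$, depending only on $g$, $n$, $M$ and the training examples, with the following property. If $0<s<1$, $\tau=s\eta$ and $0<\eta\le1/L$, then for every sequence (2.2) satisfying (A2) with the bound $M$, the errors $E(x^k)$, $k\ge1$, are nonincreasing, and*

$$
\lim_{k\to\infty}E(x^k)=E^*\ \text{ for some }E^*\ge0,\qquad
\lim_{k\to\infty}\|\nabla E(x^k)\|=0. \tag{2.4}
$$

*If (A3) holds as well, then either $\|V^k\|\to\infty$, or there is a point $(w^*,V^*)$ such that*

$$
\lim_{k\to\infty}w^k=w^*,\qquad \lim_{k\to\infty}V^k=V^*,\qquad \nabla E(w^*,V^*)=0. \tag{2.5}
$$

**Remark 2.1.** In [10], (2.4) is asserted for

$$
\eta<\min\Big\{1,\ \frac{1-s}{C^*\,[(1+s)(3+2s+s^2)+(2+s+s^2)^2]}\Big\}, \tag{2.6}
$$

with some constant $C^*>0$, which there too depends on the bound in (A2). The expression in square brackets exceeds $7$. With $C^*=L$, condition (2.6) therefore implies $\eta<1/L$, and conclusions (2.16)–(2.18) of [10] follow in full. Unlike (2.6), our bound does not shrink to zero as $s\to1$.

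**Remark 2.2.** In [10], (2.5) is asserted without the alternative $\|V^k\|\to\infty$. It is deduced from Lemma 4.5 of that paper, whose statement lacks a hypothesis ensuring that a cluster point exists: $f(t)=e^{-t^2}$ and $t_k=\ln k$ satisfy its assumptions, yet $t_k$ diverges. Section 3 shows that the failure occurs for BPM itself.

By Theorem 2.1, under (A1)–(A3) and (2.6) with $C^*=L$, conclusion (2.5) holds *if and only if* $\liminf_k\|V^k\|<\infty$. In particular, it holds whenever the hidden weights are bounded. The limit is called a local minimum in [10]. This must be read as "stationary point", which is what formula (2.20) there expresses.

## 3. A Counterexample

Take $l=n=1$, the logistic function $g(t)=1/(1+e^{-t})$, and the two training examples $(\xi^1,O^1)=(0,\frac34)$ and $(\xi^2,O^2)=(1,0)$. Then (A1) holds and

$$
E(w,v)=\tfrac12\big(g(w/2)-\tfrac34\big)^2+\tfrac12\,g\big(wg(v)\big)^2 .
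$$

**Proposition 3.1.** *For this network the following statements hold.*

*(i) $\Omega=\{(0,-\ln3)\}$, and this point is not a local minimum.*

*(ii) Let $D=[\frac12,4]\times(-\infty,-4]$. For all $\eta,s\in(0,1)$, all $x^0$ and all $x^1\in D$, the iterates $x^k$, $k\ge1$, stay in $D$, and $v^k\to-\infty$.*

*Proof.* Put $A(w)=\frac12\big(g(w/2)-\frac34\big)g'(w/2)$ and $h=gg'$. Since $g'=g(1-g)\in(0,\frac14]$, we have $0<h<\frac14$. Differentiation gives

$$
E_w=A(w)+h(wg(v))\,g(v),\qquad E_v=w\,h(wg(v))\,g'(v). \tag{3.1}
$$

(i) The equation $E_v=0$ is equivalent to $w=0$, and $E_w(0,v)=-\frac1{32}+\frac18g(v)$ vanishes exactly at $v=-\ln3$. The value $E(0,v)$ does not depend on $v$. If $(0,-\ln3)$ were a local minimum, all nearby points $(0,v)$ would thus be local minima too. They would then belong to $\Omega$, a contradiction.

(ii) On $D$ we have $E_v>0$, $|A(w)|\le\frac1{32}$, and

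$$
0<h(wg(v))\,g(v)<\tfrac14e^{-4}<\tfrac1{200}.
$$

In particular $|E_w|<\frac14$ on $D$. The sign of $E_w$ near the two vertical sides of $D$ is as follows.

- If $\frac12\le w\le1$, then $w/2<\ln2$, so $\frac12<g(w/2)<\frac23$ and $g'(w/2)>\frac29$. Hence $A(w)<-\frac1{108}$ and $E_w<0$.
- If $3\le w\le4$, then $w/2>\ln3$. Hence $A(w)>0$ and $E_w>0$.

Both weights are scalars, so (2.2) and (2.3) give

$$
\Delta w^{k+1}=-\eta\lambda_kE_w(x^k),\qquad \Delta v^{k+1}=-\eta\mu_kE_v(x^k),\qquad \lambda_k,\mu_k\in[1-s,1+s].
$$

Thus, from a point of $D$, the weight $w$ moves by less than $\frac12$. It increases if $w\le1$ and decreases if $w\ge3$. The weight $v$ decreases. By induction the iterates stay in $D$.

If $v^k$ were bounded below, the iterates would lie in a compact subset of $D$, on which $E_v\ge c$ for some $c>0$. Then $v^k$ would fall by at least $\eta(1-s)c$ at every step, which is impossible. Hence $v^k\to-\infty$. □

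In (ii), assumptions (A1)–(A3) hold with the same bound $M=4$ for all $\eta,s\in(0,1)$. No choice of $C^*$ in (2.6) can therefore guarantee (2.5). Moreover, the choice $x^1=(0,-\ln3)$ gives $x^k=x^1$ for all $k\ge1$, so even a convergent sequence need not approach a local minimum.

## 4. Proof of Theorem 2.1

### 4.1. A useful lemma

**Lemma 4.1.** *Under (A1), the function $E$ is twice differentiable, and there is $L>0$ such that its Hessian has operator norm at most $L$ on the convex set $K=\{(w,V):\|w\|\le M\}$.*

*Proof.* The chain rule applied to (2.1) gives

$$
\nabla^2E=\sum_{j=1}^J\Big[g_j''(u_j)\,\nabla u_j\nabla u_j^{T}+g_j'(u_j)\,\nabla^2u_j\Big].
$$

By (A1), $g_j'=(g-O^j)g'$ and $g_j''=(g')^2+(g-O^j)g''$ are bounded. Up to transposition, every nonzero block of $\nabla u_j$ or $\nabla^2u_j$ is one of

$$
g,\qquad w_i\,g'\,\xi^j,\qquad g'\,\xi^j,\qquad w_i\,g''\,\xi^j(\xi^j)^T,
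$$

with $g$, $g'$, $g''$ evaluated at $v_i\cdot\xi^j$. These are bounded on $K$, by (A1) and $|w_i|\le M$. □

### 4.2. Completion of the proof

*Convergence of the error and the gradient.* Take $L$ from Lemma 4.1 and put $d^k=x^{k+1}-x^k$ for $k\ge1$. By (2.3), each momentum term in (2.2) has norm at most $\tau=s\eta$ times that of the corresponding partial gradient. Summing the squares of these inequalities gives

$$
\|d^k+\eta\nabla E(x^k)\|\le s\eta\,\|\nabla E(x^k)\|. \tag{4.1}
$$

By (A2), the segment from $x^k$ to $x^{k+1}$ lies in $K$. Apply Taylor's formula along it with the Lagrange remainder, which does not require continuity of the second derivative. Since $L\le1/\eta$, we obtain

$$
\begin{aligned}
E(x^{k+1})-E(x^k)&\le\nabla E(x^k)\cdot d^k+\frac{\|d^k\|^2}{2\eta}\\
&=\frac{\|d^k+\eta\nabla E(x^k)\|^2-\eta^2\|\nabla E(x^k)\|^2}{2\eta}
\le-\frac{\eta(1-s^2)}2\,\|\nabla E(x^k)\|^2 .
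\end{aligned}\tag{4.2}
$$

The nonnegative sequence $E(x^k)$ is therefore nonincreasing and has a limit $E^*\ge0$. The left side of (4.2) then tends to zero, and so does $\nabla E(x^k)$. This proves (2.4). By (4.1), also $d^k\to0$.

*Convergence of the weights.* Assume (A3), and suppose that $\|V^k\|$ does not tend to infinity. By (A2), $\{x^k\}$ has a bounded subsequence, and hence a cluster point $x^*$. Every cluster point lies in $\Omega$, by (2.4) and the continuity of $\nabla E$.

Let $r>0$ be so small that no other point of $\Omega$ is within distance $2r$ of $x^*$. The compact shell $r\le\|x-x^*\|\le2r$ contains no cluster point. Thus, for all large $k$, the iterate $x^{k+1}$ is outside the shell and $\|d^k\|<r$. For these $k$,

$$
\|x^k-x^*\|<r\ \Longrightarrow\ \|x^{k+1}-x^*\|<2r\ \Longrightarrow\ \|x^{k+1}-x^*\|<r .
$$

The first inequality holds for infinitely many $k$, so it holds for all large $k$. As $r$ can be arbitrarily small, $x^k\to x^*\in\Omega$, which is (2.5). □

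**Remark 4.1.** The restriction to $K$ in Lemma 4.1 is needed. Take the logistic function, $l=J=1$, $n=2$ and $(\xi^1,O^1)=(1,\frac12)$. At $w=(a,-a)$ and $V=0$ we have $\partial^2E/\partial v_1^2=a^2/256$, which is unbounded in $a$.
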